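\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{{\mathbf E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Contracting Experts by Auctioning the Decision:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal wants to hire one of several experts to forecast an event with finitely many outcomes, but does not know their research costs. Braverman and Oshri showed that a dominant strategy truthful mechanism hires the best expert and leaves the principal as well off as if the second best worked for him directly. We give a short proof in their model, which has at least two risk-neutral experts, payments of either sign, and research only after hiring. The principal auctions off the payoff of his own decision. Truthfulness then follows from one chain of two inequalities, and his utility from a cancellation. When his utility comes from a decision problem, the proof uses no convexity, derivatives or theory of scoring rules. When it is given only as a differentiable convex function, one more calculation is needed. The ingredients are classical, and our contribution is the shorter argument.
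\end{abstract}

\section{Introduction}

This note concerns a principal who must act before an uncertain event $G$ is resolved, and who can first hire an expert to study it. He cannot tell which expert offers the best research for its cost. After hiring, he cannot see what research she does or check that she reports what she found. Braverman and Oshri \cite{BO} overcome all three difficulties with one mechanism. Our goal is to prove their theorem as directly as possible. We begin with the ideas on which the proof rests.

\subsection{Connections to Prior Work}

The proof in \cite{BO} is the only earlier proof of this theorem that we know. It starts from the actions available to the principal and shows that his utility is a convex function of his belief. Taking this function to be twice differentiable, it builds a scoring rule from the gradient, following \cite{GR}, and verifies the rule's expected payment and truthfulness. It then computes what the contract is worth to each expert and analyzes a second-price auction in three cases. We keep the auction. Our simplification comes from noticing that the tangent planes constructed along the way are just the actions with which the argument began.

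That fact is familiar in probability elicitation. The link between convex functions and proper scoring rules goes back to McCarthy \cite{McCarthy} and Savage \cite{Savage}, and Savage discusses rewarding a forecaster with a share of the client's business. Oesterheld and Conitzer \cite{OC} use such shares to elicit recommendations. Papireddygari and Waggoner \cite{PW} identify menus of contracts with proper scoring rules.

In contract theory, the same device is known as selling the project to a risk-neutral agent \cite{HR,Shavell}. For a single agent who acquires information, it is discussed by Clark and Reggiani \cite{CR} and by Whitmeyer and Zhang \cite{WZ}. Combining it with an auction is also an old idea. Loeb and Magat \cite{LM} give a regulated firm the whole surplus and let firms bid for the franchise, and Sappington and Stiglitz \cite{SS} argue similarly about privatization. The second-price auction is due to Vickrey \cite{Vickrey}, and analyzing it through an upper bound on the bidder's utility is a textbook method \cite{Roughgarden}.

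We claim none of these ideas, nor a new mechanism. We use them to replace the chain of lemmas in \cite{BO} by a few lines that rely on no cited result.

\subsection{Results}

We use the model of \cite{BO}. The event $G$ has a finite set $\Sigma$ of outcomes, and $\Delta$ is the set of distributions on $\Sigma$. For $\rho\in\Delta$ and $a\in\mathbb R^\Sigma$, write $\ip{\rho}{a}=\sum_\sigma\rho(\sigma)a(\sigma)$. Everyone starts from a prior $\rho_0$. Learning the posterior $\rho$ is worth $P(\rho)$ to the principal, where $P(\rho_0)=0$. We assume \emph{either} of the following.
\begin{itemize}
\item[(A)] The principal has a set $\mathcal A\subseteq\mathbb R^\Sigma$ of actions, action $a$ earns him $a(\sigma)$ in outcome $\sigma$, and $P(\rho)=\max_{a\in\mathcal A}\ip{\rho}{a}$.
\item[(B)] The function $P$ is convex and differentiable on $\Delta$.
\end{itemize}
Both hold in \cite[Section 3]{BO}, so either case alone gives the theorem proved there.

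There are $k\ge2$ experts $e_1,\dots,e_k$. Expert $e_i$ privately knows her set $M_i$ of tests and their costs $C_i(\mu)$. A test $\mu$ is a distribution over posteriors with mean $\rho_0$, and the test that reveals nothing is available for free. If $e_i$ worked in-house, she would be worth
\[
U_i=\max_{\mu\in M_i}\bigl[\E_{\rho\sim\mu}P(\rho)-C_i(\mu)\bigr].
\]
We take this maximum to be attained and finite, as it is for the finite sets $M_i$ of \cite{BO}. All parties are risk-neutral, and payments may have either sign. Research takes place only after hiring, and a hired expert cannot withdraw.

\begin{theorem}\label{thm:main}
In this model, under (A) or (B), there is a mechanism, not depending on the $M_i$ or $C_i$, in which truthful play is a dominant strategy for every expert. Under truthful play it hires an expert $e_i$ with $i\in\argmax_j U_j$, and the principal's expected utility is
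\[
U_P=\max_{j\ne i}U_j .
\]
Under (A), once the bids are truthful, he receives exactly this amount in every outcome, whatever the hired expert does afterwards.
\end{theorem}

Apart from its last sentence and the weaker assumption on $P$, this is Theorem 1.1 of \cite{BO}.

\section{Problem Definition}

A strategy for an expert consists of a bid and, in case she is hired, a test and a rule for choosing a report $r\in\Delta$ after she sees her posterior $\rho$. She may randomize, provided that her expected utility is defined. Her utility is her payment minus the cost of her test. The principal's utility from a truthful report $\rho$ is $P(\rho)$ minus the expected payment. Under (A), his realized utility is the payoff of his action minus the payment.

\begin{mydef}
Expert $e_i$ plays \emph{truthfully} if she bids $U_i$ and, when hired, runs a test attaining $U_i$ and reports $r=\rho$. Truthful play is \emph{dominant} if no strategy gives her a higher expected utility, whatever the other experts do.
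\end{mydef}

\section{The Principal's Preferences}

The only property of $P$ that we need is that, for each belief, the action meant for that belief is a best one.

\begin{lemma}\label{lem:best}
There are vectors $a_r\in\mathbb R^\Sigma$, one for each $r\in\Delta$, such that
\begin{equation}\label{eq:best}
\ip{\rho}{a_r}\le P(\rho)\quad\text{for all }\rho,r\in\Delta,\quad\text{with equality when }r=\rho .
\end{equation}
\end{lemma}

\begin{proof}
Under (A), let $a_r$ be an action attaining $P(r)$. Then \eqref{eq:best} is the definition of a maximum.

Under (B), let $a_r(\sigma)=P(r)+\ip{\delta_\sigma-r}{\nabla P(r)}$, where $\delta_\sigma$ is the point mass at $\sigma$. Then
\[
\ip{\rho}{a_r}=P(r)+\lim_{t\downarrow0}\frac{P(r+t(\rho-r))-P(r)}{t}\le P(\rho),
\]
since by convexity each quotient is at most $P(\rho)-P(r)$. For $r=\rho$ the quotients vanish.
\end{proof}

\section{Contract and Mechanism}

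The principal announces the vectors $a_r$ and proceeds as follows.
\begin{enumerate}
\item The experts simultaneously submit bids $b_1,\dots,b_k$. Let $\beta_i=\max_{j\ne i}b_j$.
\item A highest bidder $e_i$ is hired, with ties broken in any way. The others neither pay nor receive anything.
\item The hired expert runs a test of her choice and reports some $r\in\Delta$. Under (A), the principal takes action $a_r$.
\item When outcome $\sigma$ is observed, he pays her $a_r(\sigma)-\beta_i$.
\end{enumerate}
In words, the winner buys the payoff of the principal's decision at the second-highest bid.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $e_i$ and the other experts' bids, and hence $\beta_i$. If she is not hired, she gets $0$. If she is hired, runs a test $\mu$ and reports by any rule, then by \eqref{eq:best} her expected utility is
\begin{equation}\label{eq:chain}
\E\ip{\rho}{a_r}-C_i(\mu)-\beta_i\;\le\;\E_{\rho\sim\mu}P(\rho)-C_i(\mu)-\beta_i\;\le\;U_i-\beta_i ,
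\end{equation}
and truthful play makes both inequalities equalities. So no strategy earns more than $\max\{U_i-\beta_i,0\}$. Truthful play earns exactly this, because the bid $U_i$ wins if $U_i>\beta_i$ and loses if $U_i<\beta_i$. It is therefore dominant.

Under truthful play the winner $e_i$ has the largest $U_i$, and $\beta_i=\max_{j\ne i}U_j$. Given her posterior $\rho$, the principal gains $P(\rho)$ and pays $P(\rho)-\beta_i$ in expectation, so he keeps $\beta_i$. Under (A) he keeps $a_r(\sigma)-(a_r(\sigma)-\beta_i)=\beta_i$ for every $r$ and $\sigma$.
\end{proof}

Participation is also guaranteed. A truthful expert expects $\max\{U_i-\beta_i,0\}\ge0$, and $U_P\ge0$ because the free test gives $U_j\ge P(\rho_0)=0$ for every $j$.

\section{Discussion}

We first compare the two proofs. Under (A), the convexity lemma of \cite{BO} (their Lemma 3.1) is no longer needed. The gradient contract and its two properties (their Lemmas 4.1 and 4.2) give way to the definition of a maximum. The valuation of the contract (their Lemma 4.3) and the case analysis of the auction merge into the bound from \eqref{eq:chain}, which treats deviations in the bid, the test and the report together. A derivative appears only under (B), where no actions are supplied, and there our payment is the one used in \cite{BO}.

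Dropping differentiability has some value of its own. With finitely many actions, $P$ is piecewise linear, so it is differentiable only if it is affine and information is worthless. For example, suppose that rain has prior probability $1/2$. Holding a fair earns $100$ if the day is dry and $-100$ if it rains, and canceling earns $0$. Expert $e_1$ can learn the weather at cost $20$, so $U_1=50-20=30$. At cost $5$, expert $e_2$ can move the probability of rain to $1/4$ or $3/4$, so $U_2=25-5=20$. Then $e_1$ buys the fair's proceeds for $20$ and expects a profit of $10$. The principal keeps $20$ in any weather.

The same argument handles every convex $P:\Delta\to\mathbb R$ if we allow a payment of $-\infty$, as the logarithmic scoring rule does \cite{GR}. Here we use a standard fact: a real convex function on a convex subset of $\mathbb R^n$ has a supporting affine function at each relative interior point \cite[Theorem 23.4]{Rock}. Given $r$, let $F$ be the face of $\Delta$ with $r$ in its relative interior. Choose an affine $L$ with $L\le P$ on $F$ and $L(r)=P(r)$. Put $a_r(\sigma)=L(\delta_\sigma)$ if $r(\sigma)>0$ and $a_r(\sigma)=-\infty$ otherwise, with $0\cdot(-\infty)=0$. Then $\ip{\rho}{a_r}$ equals $L(\rho)$ on $F$ and $-\infty$ off $F$. So \eqref{eq:best} holds, and the claims about expected utilities follow as before. A truthful expert incurs the infinite penalty with probability zero.

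\section{Future Work}

The proof places all of the decision's risk on the expert, so it does not address risk aversion or limited liability; see \cite[Section 6]{BO} and \cite{PW} for work on the latter. It also needs the winner to stay in the contract, since selling the project generically fails to be first-best when she may leave after her research \cite{WZ}. It would be interesting to know whether an equally short argument exists for any of these variants, or for a principal who hires several experts at once.

\end{document}
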